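# ARBITRARILY SLOW CONVERGENCE AND UNDECIDABILITY IN LONG RUN AVERAGE PROBLEMS WITH BOUNDED CONTROLS AND INDEFINITE QUADRATIC COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study long run average problems for the system $\dot y=-y+u$ on a cube of fixed, sufficiently large dimension, with rational quadratic costs that are convex in the control. Gaitsgory and Rossomakhine showed that, when the optimal occupational measure is unique and periodic, solutions of finite linear programs concentrate near the optimal orbit. We prove that this convergence can be slower than any prescribed computable rate, and that no terminating algorithm avoids this. The reason is that every nonempty effectively closed subset of an interval is the projection of the optimal periodic orbits of such a problem. We also prove that uniqueness of the optimal measure, existence of an optimal periodic regime, and optimality of a steady state are undecidable, the last even for costs that are strictly convex in the control. The optimal value, by contrast, is always computable.

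**Key words.** long run average optimal control, periodic optimization, occupational measures, linear programming, lower bounds, undecidability

**AMS subject classifications.** 49N20, 49N10, 49M25, 03D35, 03D78

## 1. Introduction and description of the problems

This paper gives limits on possible improvements of the linear programming approach of Gaitsgory and Rossomakhine [8]. All our examples use the control system

$$\dot y(\tau)=-y(\tau)+u(\tau),\qquad u(\tau)\in U=[-1,1]^m,\quad y(\tau)\in Y=[-1,1]^m. \tag{1}$$

For $m=2$, this is the system of Example 2 in [8]. It is linear, stable and fully actuated, and its trajectories never leave $Y$. A measurable control together with a solution of (1) is called an *admissible pair*.

A *quadratic cost* is a polynomial $g(u,y)$ of degree at most two that has rational coefficients and is convex in $u$. As in the examples of [8], it need not be convex in $(u,y)$. Put

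$$G(S)=\inf \frac1S\int_0^S g(u(\tau),y(\tau))\,d\tau, \tag{2}$$

the infimum being over the admissible pairs on $[0,S]$. Let $G_{per}$ be the infimum of the average cost over periodic admissible pairs, and let $G_{ss}=\min_{y\in Y}g(y,y)$ be the best cost of a steady state. Then

$$G^*\stackrel{\rm def}{=}\lim_{S\to\infty}G(S)\le G_{per}\le G_{ss}. \tag{3}$$

In [8], $G^*$ is identified with the value of a linear programming problem (LPP) over measures, which is then approximated by finite LPPs. If the optimal measure is unique and comes from a periodic pair, the solutions of the finite LPPs concentrate near the optimal orbit. We answer three questions raised by that work.

* *How large must the finite LPP be to locate the orbit?* Proposition 10 of [8] gives no estimate. We show that no computable estimate exists, even for quadratic costs satisfying all its hypotheses. The same is true of every terminating algorithm (Proposition 5 and Corollary 6).
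* *Can those hypotheses be checked?* Remark 3 of [8] calls them difficult to verify. Both uniqueness and periodicity are undecidable (Proposition 4).
* *When is $G^*=G_{ss}$?* This equality is interpreted in [8] as a weak Tichonov theorem, and it is explored numerically in Example 2 there. It is undecidable for quadratic costs that are strictly convex in $u$ (Proposition 7).

The first two answers rest on a realization theorem for sets of optimal periodic orbits (Proposition 2). In each answer the dimension and the quadratic part of the cost are fixed, and one rational parameter varies. The dimension depends on a universal Turing machine and is not estimated. We make no claim about $m=2$ or about generic costs.

Convergence rates are known for the *values* of related relaxations (see Korda, Henrion, and Jones [14] and Schlosser, Tacchi, and Lazarev [20]). Without control bounds, steady state optimality in a linear-quadratic problem is settled by a frequency inequality (see Willems [23] and Bittanti, Fronza, and Guardabassi [4]). Undecidability is known for several discrete time questions: boundedness of matrix products (Blondel and Tsitsiklis [6]), stability of saturated linear systems (Blondel, Bournez, Koiran, and Tsitsiklis [5]), and stability of linear model predictive control (Löfberg [16]). The last is the closest to Proposition 7. There the computation is performed by a prescribed nonlinear closed loop. Here every path of (1) is allowed, and one must exclude profit from paths that compute incorrectly.

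Noncomputable optimizers occur for general computable objective functions (Specker [21]), and solution maps can be noncomputable when the data are real numbers (Lee, Boche, and Kutyniok [15]). Computability in ergodic optimization is studied by Gayral and Hoyrup [9]. Gayral, Sablik, and Taati [10] prove a realization theorem for ground states of two-dimensional lattice models. To our knowledge, no such lower bounds were known for long run average problems with linear dynamics and quadratic costs.

Several ingredients are borrowed. These are the piecewise affine simulation of Turing machines (Moore [18], Koiran, Cosnard, and Garzon [13]), reversibility through a stored history (Bennett [3]), and reversal of a computation when it halts (Kari and Ollinger [12]). We also use clocked differential equations (Branicky [7]), infinitely many steps in finite time (Asarin and Maler [1]), complementarity descriptions of piecewise affine maps (Heemels, De Schutter, and Bemporad [11]), and Lagrangians that vanish along a given flow (Mañé [17]). The main new steps are a minimum time argument that makes an infinite computation a unique periodic optimum of a cost convex in $u$, and a fading reward that makes incorrect computations unprofitable.

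Section 2 recalls the LPPs and shows what can be computed. Section 3 states the realization theorem, section 4 derives the lower bounds for approximations, and section 5 treats steady states. The constructions are carried out in section 6.

## 2. Linear programs and computability

Let $W$ be the set of probability measures $\gamma$ on $U\times Y$ such that

$$\int \nabla\phi(y)^T(u-y)\,\gamma(du,dy)=0 \tag{4}$$

for all $\phi\in C^1$. Define $W_N$ by imposing (4) only for monomials of degree at most $N$ in each variable. When $2/\Delta$ is an integer, let $W_N^\Delta$ consist of the elements of $W_N$ carried by the uniform grid of step $\Delta$. All these sets contain Dirac measures at points with $u=y$. Consider the LPPs

$$\min_{\gamma\in W}\int g\,d\gamma, \tag{5}$$

$$\min_{\gamma\in W_N}\int g\,d\gamma\stackrel{\rm def}{=}G_N, \tag{6}$$

$$\min_{\gamma\in W_N^\Delta}\int g\,d\gamma . \tag{7}$$

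Call $g$ *regular* if (5) has a unique solution $\gamma^*$, and $\gamma^*$ is the occupational measure of a periodic admissible pair whose state curve is a simple closed curve and whose set of values $\Theta\subset U\times Y$ lies in the support of $\gamma^*$.

System (1) satisfies Assumptions 1 and 2 of [8], by Remark 1 and Proposition 8(i) there. A regular cost satisfies the hypotheses on $\gamma^*$ in section 5 of [8], including Assumption 3. We use the following facts.

**(A)** The value of (5) is $G^*$, and $G_N\uparrow G^*$. Occupational measures of periodic admissible pairs belong to $W$ [8, section 3 and Proposition 7].

**(B)** For each $\gamma\in W$ there is a measurable random process $(\nu(\tau),y(\tau))$, $\tau\ge0$, with $\nu(\tau)$ a probability measure on $U$ and $y(\tau)\in Y$, that almost surely solves $\dot y=-y+\int u\,\nu(\tau)(du)$ and satisfies

$$\mathbb E\int_U\varphi(u,y(\tau))\,\nu(\tau)(du)=\int\varphi\,d\gamma \tag{8}$$

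for all continuous $\varphi$ and all $\tau\ge0$. See [8, proof of Proposition 5], which relies on Stockbridge [22].

**(C)** If $g$ is regular and $r,\delta>0$, then basic solutions $\gamma_N^\Delta$ of (7) satisfy

$$\gamma_N^\Delta\{(u,y):\operatorname{dist}((u,y),\Theta)\ge r\}<\delta \tag{9}$$

for $N\ge N_0$ and $\Delta\le\Delta_N$, with suitable $N_0$ and $\Delta_N>0$ [8, Proposition 10].

**(D)** From $g$ and $N$ one can compute the algebraic number $G_N$ and a solution of (6) that is *finitely described*, meaning that it has finitely many atoms, with algebraic coordinates and weights. Indeed, by Carathéodory's theorem some solution has at most $(N+1)^m+2$ atoms, and quantifier elimination [2] finds one.

Fix a standard numbering of programs that list open rational boxes in $\mathbb R^k$. Let $C_e$ be the set of points of $[-1,1]^k$ that lie in no box listed by program $e$. These sets are called *effectively closed*. Write $y_{[k]}=(y_1,\dots,y_k)$ and

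$$\mathcal M_k(g)=\Big\{\int y_{[k]}\,d\gamma:\ \gamma\text{ solves (5)}\Big\}.$$

The next statement is of a familiar type (compare [9, 10]). It shows how far lower bounds can go.

**PROPOSITION 1.** *For quadratic costs, $G_{per}=G^*$, and one algorithm computes $G^*$ from $g$ to any requested accuracy. For $k\le m$, the set $\mathcal M_k(g)$ is nonempty, convex and effectively closed.*

*Proof.* Take an admissible pair on $[0,S]$ and repeat its control periodically. The periodic response lies in $Y$ and differs from the original state by at most $2\sqrt m\,e^{-\tau}$ on $[0,S]$. Hence $G_{per}\le G(S)+O(1/S)$, and $G_{per}=G^*$.

By approximation in $L^1$, $G^*$ is therefore the infimum of the costs of periodic pairs with rational step controls, rational switching times and rational periods. These costs can be computed one after another. Together with the lower bounds $G_N$, they determine $G^*$ to any accuracy.

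The set $\mathcal M_k(g)$ is clearly nonempty, convex and compact. We claim that $x$ belongs to it exactly when

$$G^*(g+\lambda^Ty_{[k]})\le G^*(g)+\lambda^Tx\qquad\text{for all }\lambda\in\mathbb Q^k .$$

Necessity is immediate. If $x\notin\mathcal M_k(g)$, choose a rational $\lambda$ with $\lambda^T(x'-x)>0$ for all $x'\in\mathcal M_k(g)$. As $t\downarrow0$, minimizers for $g+t\lambda^Ty_{[k]}$ accumulate only at solutions of (5). So the inequality fails at $t\lambda$ for small rational $t>0$. This proves the claim. Since $G^*$ is computable, one can list rational boxes whose union is the set where some inequality fails. □

## 3. Sets of optimal periodic regimes

A *family* will mean the costs $g_p=g(\cdot,\cdot,p)$, $p\in\mathbb Q\cap[-1,1]$, obtained from one rational polynomial $g(u,y,p)$ of degree two that is convex in $u$. Its members differ only in their linear and constant terms.

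**PROPOSITION 2.** *For every $k\ge1$ there are a dimension $m$, a family $g_p$ that is nonnegative on $U\times Y$, and a computable map $e\mapsto p(e)$ with the following properties. If $C_e\subset[-1,1]^k$ is nonempty and the cost is $g_{p(e)}$, then:*

(i) *$G^*=0$, and $G_N=0$ for every $N$.*

(ii) *For each $x\in C_e$ there is a $4$-periodic admissible pair with $y_{[k]}\equiv x$. Its occupational measure $\gamma^x$ depends continuously on $x$, and the solutions of (5) are exactly the measures*

$$\int_{C_e}\gamma^x\,\mu(dx), \tag{10}$$

*where $\mu$ is a probability measure on $C_e$.*

(iii) *If $C_e$ is a single point, the cost is regular.*

*Proof.* See section 6. □

*Remark 1.* The switching times of these optimal controls accumulate at one instant in each period. The hypotheses of [8] allow this.

**COROLLARY 3.** (i) *The sets $\mathcal M_k(g)$ arising from quadratic costs are exactly the nonempty convex effectively closed subsets of $[-1,1]^k$. For each $k$, one family produces all of them.*

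(ii) *There is a quadratic cost for which no solution of (5) has a computable sequence of moments, and no optimal periodic state trajectory passes through a computable point.*

*Proof.* Part (i) follows from Propositions 1 and 2. For (ii), take $k=1$ and a nonempty $C_e$ without computable points [21]. By (10), $y_1$ stays in $C_e$ along every optimal periodic trajectory.

Suppose that a solution had computable moments. Then the rational open intervals of positive mass for its $y_1$-marginal could be listed. Choosing nested intervals of positive mass, each at most half as long as the last, would give a computable point of $C_e$. □

**PROPOSITION 4.** (i) *For the family of Proposition 2 with $k=1$, no algorithm decides from $p$ whether (5) has a unique solution, or whether $g_p$ is regular.*

(ii) *There is a family, in a fixed dimension, for which no algorithm decides from $p$ whether some solution of (5) is generated by a periodic admissible pair.*

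*Proof.* See section 6. □

## 4. Lower bounds for finite-dimensional approximations

In this section $g_p$ is the family of Proposition 2 with $k=1$. An *approximation scheme* is an algorithm that, for every rational $p\in[-1,1]$ and every integer $j\ge1$, terminates and returns a finitely described probability measure $\mathcal A(p,j)$ on $U\times Y$. Its running time is unrestricted.

**PROPOSITION 5.** *For every approximation scheme there is a $p$ such that $g_p$ is regular, $G_N=G^*=0$ for all $N$, and*

$$\mathcal A(p,j)\{(u,y):\operatorname{dist}((u,y),\Theta)\ge3^{-j}\}\ge\tfrac12\qquad\text{for all }j\ge1. \tag{11}$$

*Proof.* Given $e$, define closed intervals $J_0=[-1,1]\supset J_1\supset\cdots$ as follows. Let $t_j$ be the midpoint of $J_{j-1}$. If $\mathcal A(p(e),j)\{y_1\le t_j\}\ge\frac12$, let $J_j$ be the right third of $J_{j-1}$. Otherwise let it be the left third.

Let $x(e)$ be the common point of these intervals. Since $J_j$ is at distance $3^{-j}$ from $t_j$,

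$$\mathcal A(p(e),j)\{|y_1-x(e)|\ge3^{-j}\}\ge\tfrac12\qquad\text{for all }j\ge1.$$

A program listing open intervals that cover exactly the complement of $\{x(e)\}$ can be computed from $e$. By Kleene's recursion theorem [19], there is an $e$ with $C_e=\{x(e)\}$. For $p=p(e)$, Proposition 2 shows that $g_p$ is regular and that $y_1=x(e)$ on $\Theta$. □

**COROLLARY 6.** (i) *Fix computable sequences $N_j$ and $\Delta_j$, which may also depend computably on $p$, and any algorithm that selects a basic solution of (7). There is a regular $g_p$ such that, for every $j$, the solution selected for $(N_j,\Delta_j)$ violates (9) with $r=3^{-j}$ and $\delta=\frac12$.*

(ii) *Let $r_N\in(0,\frac13]$ be a computable nonincreasing sequence of rationals tending to zero. There is a regular $g_p$ such that, for every $N$, some solution of (6) has at least half of its mass at distance $r_N$ or more from $\Theta$.*

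*Proof.* Part (i) is a special case of Proposition 5. For (ii), let $N_j$ be the least $N$ with $r_N\le3^{-j-1}$. Apply Proposition 5 to the scheme that solves (6) with $N=N_j$ as in (D).

Given $N$, choose $j\ge1$ with $3^{-j-1}<r_N\le3^{-j}$. Then $N<N_j$, so $\mathcal A(p,j)\in W_{N_j}\subset W_N$. Its cost is $0=G_N$. It therefore solves (6), and (11) applies. □

*Remark 2.* One may take $N_j$ to be a tower of $j$ exponentials, or any faster computable sequence. Section 5 of [8] suggests choosing $N$ by watching the optimal values stabilize. In these examples $G_N$ is exact from the start, so it gives no warning. Proposition 5 also covers every other stopping rule that always halts. An algorithm that halts only on regular costs can be cut off after any computable number of steps, so it cannot guarantee the accuracy excluded by (11) within a computable time bound.

## 5. Periodic versus steady state optimization

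The number $G_{ss}$ is the value of a finite quadratic program, and $G^*$ is computable. Their equality nevertheless cannot be tested.

**PROPOSITION 7.** *There are a dimension $m$, a family $g_p$ that is strictly convex in $u$, and a computable assignment of a parameter $p$ to each Turing machine, such that $G_{ss}=0$ for all $p$ and:*

(i) *if the machine halts on empty input, then $G^*=G_{per}<0$;*

(ii) *otherwise, $G^*=G_{per}=0$.*

*In particular, no algorithm decides from $p$ whether a steady state is optimal.*

*Proof.* See section 6. □

Put $\epsilon=1/S$ and rescale time. Proposition 7 then says that it is undecidable whether the optimal value for $\epsilon\dot y=-y+u$ on $[0,1]$ converges to the value of the reduced problem with $\epsilon=0$.

**COROLLARY 8.** *In the family of Proposition 7 there is a cost with $G^*=G_{ss}$ and $G_N<G_{ss}$ for every $N$. Also, no computable positive rational function of $p$ bounds $G_{ss}-G^*$ from below whenever this difference is positive.*

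*Proof.* If the first claim failed, one could decide whether $G^*=0$ by searching simultaneously for an $N$ with $G_N=0$ and for an approximation of $G^*$ that proves it negative. If the second failed, it would suffice to compute $G^*$ to within a third of the bound. □

## 6. Proofs for sections 3 and 5

**Piecewise linear functions.** Write $r^\pm=\max(\pm r,0)$ and $\operatorname{sat}_a(r)=\max(-a,\min(r,a))$ for $a\ge0$. The Euclidean norm is $|\cdot|$. From now on, boxes are compact and may be degenerate, unless they are called open.

A function is *PL* if it is built from rational affine functions by finitely many rational linear combinations and operations $r\mapsto r^+$. PL functions are Lipschitz and are closed under composition, maximum and minimum. We use three elementary observations.

* Any finite combination of PL equations and nonstrict inequalities, joined by "and" and "or", can be written as $\Pi=0$ with $\Pi\ge0$ a PL function.
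* PL functions $\Phi_j$ on finitely many disjoint rational boxes $D_j$ have a common PL extension, namely $\min_j(\Phi_j+K\operatorname{dist}_\infty(\cdot,D_j))$ for a large integer $K$.
* Multiplying all constant terms in an expression for $\Phi$ by a new variable $s$ gives a PL function $\hat\Phi$ with $\hat\Phi(s,sz)=s\Phi(z)$ for $s\ge0$.

**LEMMA 9.** *Let $\Phi$ be a PL map and $X$ a rational box. There are a nondegenerate rational box $E$, a rational affine map $\ell(\xi,\eta)$, and a rational quadratic polynomial $Q(\xi,\eta)$, strictly convex in $\eta$, such that*

$$|\ell(\xi,\eta)-\Phi(\xi)|^2\le Q(\xi,\eta)\qquad\text{on }X\times E. \tag{12}$$

*For each $\xi\in X$, the function $Q(\xi,\cdot)$ has exactly one zero $\eta(\xi)$ in $E$, and this zero depends continuously on $\xi$.*

*Proof.* Evaluate $\Phi$ by steps $\alpha_i=r_i^+$, $i=1,\dots,I$, where $r_i$ is affine in $(\xi,\alpha_1,\dots,\alpha_{i-1})$, followed by an affine output $\ell(\xi,\alpha)$. Let the integer $R$ exceed all values $|r_i|$ occurring for $\xi\in X$.

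Now regard $\eta=(\alpha_i,\beta_i)_{i\le I}$ as a free variable in $E=[0,R]^{2I}$, and put

$$Q_i=\alpha_i^2-2\alpha_ir_i+(\beta_i+r_i)^2=(\alpha_i-r_i^+)^2+(\beta_i-r_i^-)^2+2\alpha_ir_i^-+2\beta_ir_i^+ .$$

The first expression shows that $Q_i$ is a quadratic polynomial. The second shows that it is nonnegative on $E$ and vanishes exactly when $(\alpha_i,\beta_i)=(r_i^+,r_i^-)$. Thus the $Q_i$ have one common zero $\eta(\xi)$, given by the exact evaluation.

The polynomial $Q_i$ involves only the first $i$ pairs, and its Hessian in the $i$th pair is twice the identity. By the Schur complement criterion, rationals $\epsilon_i>0$ can be chosen successively so small that $\sum_{j\le i}\epsilon_jQ_j$ is strictly convex in the first $i$ pairs. Finally,

$$|\alpha_i-\alpha_i(\xi)|\le Q_i^{1/2}+\text{const}\sum_{j<i}|\alpha_j-\alpha_j(\xi)|.$$

By induction, $|\ell-\Phi|^2\le\text{const}\sum_iQ_i$. Take for $Q$ a large integer multiple of $\sum_i\epsilon_iQ_i$. □

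**Machines.** Represent the tape of a Turing machine by two stacks over the alphabet $\{-3,0,3\}$, with blank $0$. A stack $w_1w_2\dots$ is stored as $t=\sum w_i4^{-i}\in[-1,1]$. Pushing $w$ is the map $t\mapsto(t+w)/4$. Popping $w$ is the inverse map on $[(w-1)/4,(w+1)/4]$, and these three intervals are disjoint. One more coordinate $q\in[-1,1]$ stores the internal state as a rational *label*. A finite input word is a rational number $p$ in the first stack.

We also allow coordinates that are never changed, and *output* coordinates $o$ to which the machine may apply $o\mapsto(o\pm1)/2$. By $n$ such operations it can place $o$ in any chosen interval of the partition of $[-1,1]$ into $2^n$ equal parts, whatever the previous value of $o$.

A machine thus consists of instructions $j=1,\dots,J$. Instruction $j$ is defined on a box $D_j$ and applies an invertible affine map to each coordinate. The boxes $D_j$ are disjoint.

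Add a history coordinate $h\in[-1,1]$, on which instruction $j$ acts by $h\mapsto(h+3j)/(4J)$. The images of the instructions are now disjoint boxes as well. Extending and saturating, we obtain PL maps

$$F,H:\mathbb R^d\to[-1,1]^d\quad\text{with}\quad F(z_n)=z_{n+1},\quad H(z_{n+1})=z_n \tag{13}$$

at every step $z_n\to z_{n+1}$ of every run.

**LEMMA 10.** *For each $k$ there are a machine, a rational affine map $z_0(x,p)$, a PL function $\chi$, and a computable map $e\mapsto p(e)$ with the following property. For every $e$ and every $x\in[-1,1]^k$, the run $z_0,z_1,\dots\in[-1,1]^d$ from $z_0(x,p(e))$ is infinite, and*

$$x\in C_e\iff\chi(z_n)\le0\quad\text{for all }n\ge0. \tag{14}$$

*Proof.* Store $x$ in $k$ unchanged coordinates, and use output coordinates $(o,r)\in[-1,1]^k\times[-1,1]$. The input $p(e)$ encodes $e$.

The machine runs program $e$ and searches forever through all pairs consisting of a listed open box $B$ and a dyadic subcube $D$ of $[-1,1]^{k+1}$. For each pair it checks whether

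$$\{x':\|x'-o\|_\infty<r\}\subset B\qquad\text{for all }(o,r)\in D.$$

This condition is decidable. When it holds, the machine places $(o,r)$ in $D$ and passes through a special label $q_{\rm test}$, which is not used otherwise.

Let $\delta>0$ be a rational smaller than the distance between any two labels, and put

$$\chi(z)=\min\{r-\|x-o\|_\infty,\ \delta-|q-q_{\rm test}|\}.$$

If $\chi(z_n)>0$, then $x$ lies in a listed box. Conversely, suppose that $x$ lies in a listed box $B$. For small $r_0>0$, a sufficiently small dyadic cube containing $(x,r_0)$ passes the check and satisfies $\|x-o\|_\infty<r$ throughout. The machine eventually treats this pair, and then $\chi>0$. □

**An infinite run in finite time.** Use the machine of Lemma 10. For $a=(a_0,a')\in\mathbb R\times\mathbb R^d$, put

$$\mathsf F(a)=\tfrac14(a_0,\hat F(a)),\qquad \mathsf H(a)=4(a_0,\hat H(a)).$$

The scaled configurations $Z_n=4^{-n}(1,z_n)$ satisfy $\mathsf F(Z_n)=Z_{n+1}$ and $\mathsf H(Z_{n+1})=Z_n$.

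Our variables are $\xi=(x,c_1,c_2,\sigma,\theta,\omega,a,b)$, with $x\in\mathbb R^k$ and $a,b\in\mathbb R^{1+d}$. The point $c$ is a clock. The registers $a$ and $b$ take turns holding $Z_n$, and the sign of $\theta$ tells whose turn it is. The variable $\sigma$ is the current scale, and $|\omega|$ is its speed.

Let $P$ be the closed set of $(\sigma,\theta,\omega,a,b)$ defined by

$$\begin{gathered}\|a'\|_\infty\le a_0,\qquad\hat\chi(a)\le0,\qquad a_0/4\le\sigma\le a_0,\qquad\omega\ge0,\\ \theta=\min\{a_0-\sigma,\ \sigma-a_0/4\},\\ b_i=\min\{\mathsf H_i(a)+6(a_0-\sigma),\ \mathsf F_i(a)+6(\sigma-a_0/4)\},\quad i=0,\dots,d.\end{gathered} \tag{15}$$

On $P$ we have $|\mathsf H_i(a)-\mathsf F_i(a)|\le\frac{17}4a_0\le6\cdot\frac34a_0$. Therefore

$$b=\mathsf H(a)\ \text{ if }\sigma=a_0,\qquad b=\mathsf F(a)\ \text{ if }\sigma=a_0/4. \tag{16}$$

Impose the differential constraints

$$\begin{gathered}\operatorname{sat}_1(-1-4c_2)\le\dot c_1\le\operatorname{sat}_1(1-4c_2),\\ \operatorname{sat}_1(4c_1-1)\le\dot c_2\le\operatorname{sat}_1(4c_1+1),\end{gathered} \tag{17}$$

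$$\begin{gathered}\dot x=0,\qquad\dot\sigma=-\operatorname{sat}_{|\omega|}(3c_2),\qquad|\dot\theta|\le|\omega|,\qquad|\dot\omega|\le3,\\ |\dot a_i|\le6\omega^-,\qquad|\dot b_i|\le6\omega^+,\end{gathered} \tag{18}$$

and the state constraints

$$\|x\|_\infty\le1,\qquad|c_1|+|c_2|=1,\qquad0\le\sigma\le9(1+c_1), \tag{19}$$

$$(\sigma,\theta,\omega,a,b)\in P\quad\text{or}\quad(\sigma,-\theta,-\omega,b,a)\in P, \tag{20}$$

$$\max\{|\sigma-1|,\ |\omega|,\ |b_0-4|,\ \|a-(1,z_0(x,p))\|_\infty\}\le9(1-c_1). \tag{21}$$

Together, (17)–(21) have the form

$$\underline\Phi(\xi)\le\dot\xi\le\overline\Phi(\xi),\qquad\Pi(\xi,p)=0, \tag{22}$$

with fixed PL maps and componentwise inequalities. Solutions are understood to be absolutely continuous.

**LEMMA 11.** *Let $p=p(e)$. For each $x\in C_e$, system (22) has a $4$-periodic solution $\xi^x$ with first component $x$ and with the following properties. It is injective on $[0,4)$. Its coordinates and their derivatives are bounded by $9$ in absolute value. For almost every $\tau$, the vector $\dot\xi^x(\tau)$ is a vertex of the box $[\underline\Phi(\xi^x(\tau)),\overline\Phi(\xi^x(\tau))]$.*

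*Every solution of (22) on $[0,\infty)$ equals $\xi^x(\cdot-\tau_0)$ on $[\tau_0,\infty)$ for some $x\in C_e$ and $\tau_0\in[0,4)$.*

*Proof. Step 1: the clock.* Where $|c_2|\ge\frac12$, (17) gives $\dot c_1=-\operatorname{sign}c_2$. Where $|c_1|\ge\frac12$, it gives $\dot c_2=\operatorname{sign}c_1$. These regions cover the square $|c_1|+|c_2|=1$. So $c$ travels counterclockwise with $|\dot c_1|=|\dot c_2|=1$ and period $4$. This motion does satisfy (17), and almost everywhere each derivative equals one of its bounds.

Shift time so that $c(0)=(1,0)$. On $[0,2]$ we then have $c_1=1-\tau$ and $c_2=\min(\tau,2-\tau)$. The system is invariant under reversing time and changing the sign of $c_2$. It is therefore enough to prove that a solution on $[0,2]$ exists exactly when $x\in C_e$, is unique, and has the stated bounds and vertex property. Reflection then determines it on $[2,4]$, and so on.

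*Step 2: phases.* Take a solution on $[0,2]$. By (19)–(21),

$$\sigma(0)=1,\quad\omega(0)=0,\quad a(0)=Z_0,\quad b_0(0)=4,\quad\sigma(2)=0,\quad\theta(0)=\theta(2)=0.$$

Also $\dot\sigma=-\min(3c_2,|\omega|)\le0$.

Call a connected component of $\{\theta\ne0\}$ a *phase*. On a phase with $\theta>0$, and on its closure, the first alternative of (20) holds. Thus $\omega\ge0$, and $a$ is constant by (18). Inside the phase, $a_0/4<\sigma<a_0$. Since $\theta$ vanishes at both ends and $\sigma$ is nonincreasing, $\sigma$ goes from $a_0$ to $a_0/4$. By (16), $b$ goes from $\mathsf H(a)$ to $\mathsf F(a)$. On a phase with $\theta<0$, we have $\omega\le0$ and the same conclusions with $a$ and $b$ exchanged.

Next consider a nondegenerate interval on which $\theta=0$. By (16), $\{a_0,b_0\}=\{\sigma,4\sigma\}$ there. If $\omega\neq0$ on a subinterval, then $a_0$ or $b_0$ is constant on it, and so the continuous function $\sigma$ is constant. This contradicts $\dot\sigma<0$. Hence $\omega=0$ on the whole interval, and $\sigma,a,b$ are constant on it.

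Each phase divides $\sigma$ by $4$, so each has only finitely many predecessors. There are infinitely many phases, since $\sigma(2)=0$. List them in order as $I_0,I_1,\dots$.

*Step 3: the computation.* We claim that $I_n$ begins with $\sigma=4^{-n}$, and with $a=Z_n$ and $b_0=4\sigma$ if $n$ is even. For odd $n$, the roles of $a$ and $b$ are exchanged.

This holds for $n=0$. Suppose it holds for an even $n$. A phase with $\theta<0$ must begin with $b_0=\sigma$, so $\theta>0$ on $I_n$. The phase therefore ends with $\sigma=4^{-n-1}$, $b=Z_{n+1}$ and $a_0=4\sigma$. These values persist until $I_{n+1}$. The odd case is symmetric, and the claim follows.

In particular, (15) gives $\hat\chi(Z_n)\le0$ for all $n$. By (14), $x\in C_e$.

*Step 4: the timing.* The function $\omega$ vanishes at both ends of every phase. Indeed, such an end is the time $0$, or an end of a nondegenerate interval where $\theta=0$, or a common end of two phases on which $\omega$ has opposite weak signs. Thus $|\omega(\tau)|\le3\operatorname{dist}(\tau,\partial I_n)$ on $I_n$, and

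$$\tfrac34\,4^{-n}=-\int_{I_n}\dot\sigma\,d\tau\le\int_{I_n}|\omega|\,d\tau\le\tfrac34|I_n|^2 .$$

So $|I_n|\ge2^{-n}$. Since $\sum|I_n|\le2$, all these inequalities are equalities. We obtain

$$I_n=(2-2^{1-n},\,2-2^{-n}),\qquad\omega=3(-1)^n\operatorname{dist}(\tau,\partial I_n)\ \text{ on }I_n,\qquad\dot\sigma=-|\omega|. \tag{23}$$

Step 3 and (15) now determine $\theta,a,b$. This proves uniqueness.

*Step 5: existence.* For $x\in C_e$, define the variables by (23), Step 3 and (15), with $\sigma(0)=1$. The pieces join continuously because $\mathsf F(Z_n)=Z_{n+1}$ and $\mathsf H(Z_{n+1})=Z_n$. The variables $\sigma,\theta,\omega,a,b$ tend to zero as $\tau\to2$, and $0\in P$. Together with (14), this gives (20).

Since $|\omega|\le3\min(\tau,2-\tau)$, the equation for $\sigma$ in (18) holds. The inequalities in (18) are equalities almost everywhere, by (15) and (23). This is the vertex property.

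As $|\omega|\le\frac32$, all derivatives are bounded by $9$. This yields (19) and (21), because $1-c_1=\tau$ and $1+c_1=2-\tau$. Finally, (15) bounds the coordinates of $a$ and $b$ by $4+\frac92$, and the other coordinates are at most $\frac32$ in absolute value. □

*Proof of Proposition 2.* Split the variables of (1) as $y=(y',y'')$ and $u=(u',u'')$, where $y'$ has the dimension of $\xi$. Let $\Lambda$ be diagonal, with entries $1$ on the $x$-coordinates and $20$ elsewhere. Put

$$\xi=\Lambda y',\qquad v=\Lambda(u'-y'),$$

so that $\dot\xi=v$ along (1).

Apply Lemma 9 to $(\underline\Phi,\overline\Phi,\Pi)$ on the box of possible values of $(\xi,p)$. This gives $Q$ and $\ell=(\underline\ell,\overline\ell,\ell_\Pi)$. Introduce slack vectors $\underline s,\overline s$ with entries in $[0,R]$, where the integer $R$ exceeds all values of $\overline\Phi_i-\underline\Phi_i$ on that box. Let $u''$ be $(\eta,\underline s,\overline s)$, rescaled affinely to a cube with sides $[-1,1]$. Define

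$$g(u,y,p)=Q+\ell_\Pi^2+|v-\underline\ell-\underline s|^2+|\overline\ell-v-\overline s|^2. \tag{24}$$

This is a rational polynomial of degree two. It is convex in $u$, nonnegative on $U\times Y\times[-1,1]$, and independent of $y''$. It vanishes exactly when

$$\Pi(\xi,p)=0,\qquad\underline\Phi(\xi)\le v\le\overline\Phi(\xi), \tag{25}$$

and $\eta=\eta(\xi,p)$, $\underline s=v-\underline\Phi(\xi)$, $\overline s=\overline\Phi(\xi)-v$. In particular, on its zero set $u''$ is determined by $(\xi,v)$.

Let $p=p(e)$ and $x\in C_e$. Take $y'=\Lambda^{-1}\xi^x$ and $u'=y'+\dot y'$. The bounds in Lemma 11 keep both in the cube. Take $u''$ as just described, and let $y''$ be its $4$-periodic response. This is an admissible periodic pair of zero cost. Call its occupational measure $\gamma^x$. Since $g_p\ge0$, part (i) follows.

Now let $\gamma$ solve (5), and take the process in (B). By (8) and Fubini's theorem, almost surely $\nu(\tau)$ is carried by the zero set of $g_p(\cdot,y(\tau))$ for almost every $\tau$. Averaging (25) with respect to $\nu(\tau)$ shows that $\xi=\Lambda y'$ solves (22). By Lemma 11, $\xi$ is eventually a time shift of $\xi^x$, where $x=y_{[k]}(0)\in C_e$.

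From that time on, the mean of $v$ under $\nu(\tau)$ is almost always a vertex of a box that carries the distribution of $v$. So this distribution is a point mass. Hence $\nu(\tau)$ is the Dirac measure at the control of the shifted periodic pair. The states $y''$ approach their periodic response exponentially. Averaging (8) over $[0,S]$ and letting $S\to\infty$, we obtain by dominated convergence

$$\int\varphi\,d\gamma=\mathbb E\int\varphi\,d\gamma^{x}\qquad\text{for all continuous }\varphi. \tag{26}$$

In particular, $\gamma^x$ is the only solution of (5) carried by $\{y_{[k]}=x\}$. The solution set is compact, so $x\mapsto\gamma^x$ is continuous. Thus (26) has the form (10). Conversely, every measure (10) lies in $W$ and has zero cost. This proves (ii).

If $C_e=\{x\}$, the solution is unique, and its state curve is simple by Lemma 11. The pair lies in the support of $\gamma^x$ at almost every time. At each remaining time, redefine the control as a limit point of its values at nearby times of the first kind. Then $\Theta$ lies in the support, which proves (iii). □

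*Proof of Proposition 4.* (i) Given a Turing machine, one can compute an $e$ such that $C_e=\{0\}$ if it halts and $C_e=\{0,1\}$ otherwise. By Proposition 2, uniqueness and regularity are each equivalent to halting.

(ii) Take $k=1$, and add to (22) a variable $\zeta\in\mathbb R^2$ with

$$\dot\zeta_1=-\zeta_2,\qquad\dot\zeta_2=\zeta_1,\qquad\|\zeta\|_\infty\le x\le\|\zeta\|_1 .$$

On a circle centered at the origin, the maximum of $\|\zeta\|_\infty$ and the minimum of $\|\zeta\|_1$ both equal the radius. So these conditions on $[0,\infty)$ say exactly that $\zeta$ rotates on the circle of radius $x$.

Form the cost (24) for the enlarged system. Given a Turing machine, compute an $e$ such that $C_e=\{1\}$ if it halts and $C_e=\{0,1\}$ otherwise. The solution with $x=1$ gives a pair of zero cost on $[0,\infty)$, so $G^*=0$ in both cases.

An optimal periodic pair therefore exists exactly when the enlarged system has a periodic solution. There is none with $x=1$, because $4$ and $2\pi$ are incommensurable. There is one with $x=0$ exactly when the machine does not halt. □

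*Proof of Proposition 7.* The notation of (15)–(26) is not used in this proof.

*Step 1: a machine that returns when it halts.* Take a universal machine as in (13), with initial configuration $z_0(p)$ affine in $p$. Here $p$ encodes the Turing machine to be simulated. Arrange that the initial label is $q=-1$ and is never entered again, that the halting label is $q=1$, and that all other labels lie in $[-\frac14,\frac14]$.

Choose a PL map $\Psi:\mathbb R^d\to[-4,4]^d$ that on $[-1,1]^d$ satisfies

$$\Psi(z)=\begin{cases}2(F(z)-z),&q=-1,\\ F(z)+H(z)-2z,&|q|\le\frac14,\\ 2(H(z)-z),&q=1.\end{cases}$$

Consider the Störmer–Verlet step $(z,v)\mapsto(\bar z,\bar v)$ given by

$$\tilde v=v+\tfrac12\Psi(z),\qquad\bar z=z+\tilde v,\qquad\bar v=\tilde v+\tfrac12\Psi(\bar z). \tag{27}$$

Start from $(z_0(p),0)$. By induction, the successive values of $\tilde v$ are $z_1-z_0,\ z_2-z_1,\dots$, so $z$ follows the run.

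If the run halts at $z_n$, the iteration reaches $(z_n,0)$. The next values of $\tilde v$ are $z_{n-1}-z_n,\dots,z_0-z_1$, and after $2n$ steps in all the iteration is back at $(z_0,0)$. Whether or not the run halts, $\|\tilde v\|_\infty\le2$.

*Step 2: a Lipschitz differential equation.* Put $\psi(t)=\min(t^+,\frac12)$ and $\Gamma(t,\zeta)=\psi(t+\zeta)-\psi(t)$. For $|\zeta|\le4$, the function $\Gamma(\cdot,\zeta)$ vanishes outside $(-5,5)$, has the weak sign of $\zeta$, and has integral $\zeta/2$. Apply it componentwise to vectors $\zeta$.

For $\xi=(c_1,c_2,z,v)$, define the PL equation $\dot\xi=\Phi(\xi)$ by

$$\dot c_1=c_2,\qquad\dot c_2=c_1^--(c_1-30)^+,\qquad\dot v=\Gamma(c_1-15,\Psi(z)),\qquad\dot z=\Gamma(c_1-25,v). \tag{28}$$

Its *reference solution* starts at $c=(0,1)$, $z=z_0(p)$, $v=0$.

The clock $c$ moves at unit speed from $(0,1)$ to $(30,1)$, along a half circle to $(30,-1)$, back to $(0,-1)$, and along a half circle to $(0,1)$. Each crossing of $10<c_1<20$ adds $\Psi(z)/2$ to $v$. Each crossing of $20<c_1<30$ adds $v/2$ to $z$. So one revolution performs (27).

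During a crossing each coordinate moves monotonically, and $(z,v)$ is constant while $c_1\le10$. All coordinates of the reference solution are bounded by $31$ and their derivatives by $1$. If the machine halts, this solution is periodic. Otherwise $q\le\frac14$ along it.

*Step 3: the cost.* Let $L$ be an integer Lipschitz constant of $\Phi$, let $\kappa=L+1$, and introduce one more scalar state $w$. Define the PL functions

$$\begin{aligned}b(c)&=(1-|c_1-5|-2|c_2-1|)^+,\\ s(\xi)&=\min\{b(c),\,(-2q-1)^+\},\\ \Pi(\xi,p)&=\min\{s(\xi),\ |c_2-1|+\|z-z_0(p)\|_1+\|v\|_1\},\\ r(\xi,w)&=\min\{w^+,\,b(c),\,(2q-1)^+\}.\end{aligned}$$

All four take values in $[0,1]$. The source $s$ will feed $w$ at the start of a run, after which $w$ decays at rate $\kappa$. The reward $r$ is collected on halting. The function $\Pi$ detects a false start. It vanishes on the reference solution, since there $s>0$ implies $c_2=1$, $z=z_0(p)$ and $v=0$.

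Put $(\xi,w)=32y'$, and write $(\dot\xi,\dot w)$ for the linear expression $32(u'-y')$. Apply Lemma 9 to $(\Phi,s,\Pi,r)$ on the box of possible values of $(\xi,w,p)$. Let $u''$ be the rescaled variable $\eta$, and define

$$\mathcal P=Q+|\dot\xi-\ell_\Phi|^2+(\dot w+\kappa w-\ell_s)^2+\ell_\Pi^2,\qquad g=K\mathcal P-\ell_r^2 .$$

The polynomial $\mathcal P$ is strictly convex in $u$. Indeed, $Q$ is strictly convex in $\eta$, while the remaining terms are convex in $u$ and strictly convex in $u'$. Fix an integer $K\ge10^5$ so large that $g$ is strictly convex in $u$.

Introduce the errors

$$\delta=\dot\xi-\Phi(\xi),\qquad\delta'=\dot w+\kappa w-s(\xi),\qquad\mathcal E=|\delta|^2+\delta'^2+\Pi^2 .$$

By (12), $\mathcal E\le2\mathcal P$ and $\ell_r^2\le2r^2+2\mathcal P$. Hence, on $U\times Y$,

$$g\ge(K/2-1)\,\mathcal E-2r^2\ge32\cdot1026\,\mathcal E-2r^2. \tag{29}$$

*Step 4: steady states.* At a steady state, $\dot\xi=0$. If $r>0$, then $c_2>\frac12$, so $|\delta|>\frac12$ and $g>0$ by (29). If $r=0$, then $g\ge0$. The steady state with $\xi=0$, $w=0$ and $\eta$ equal to the zero of $Q$ has cost zero. Thus $G_{ss}=0$ for every $p$.

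*Step 5: the machine halts.* Follow the periodic reference solution, and let $w$ be the periodic solution of $\dot w=-\kappa w+s(\xi)$. Since $0\le s\le1$ and $s\not\equiv0$, we have $0<w\le1/\kappa$ and $|\dot w|\le1$.

Let $\eta$ be the zero of $Q$, and let $y''$ be the periodic response to $u''$. By the bounds in Step 2, the resulting pair is admissible. Along it $\mathcal P=0$ and $g=-r^2$. Moreover $r>0$ when the clock passes $(5,1)$ in the halting configuration. So $G_{per}<0$, and (i) follows from Proposition 1.

*Step 6: the machine does not halt.* Let $\mathcal O$ be the closure of the forward reference orbit. It is compact and forward invariant under (28). Put

$$D(\xi)=\min\{1,\operatorname{dist}(\xi,\mathcal O)\},\qquad V=|w|\,D(\xi).$$

We need two pointwise estimates:

$$r\le4V,\qquad sD\le\Pi. \tag{30}$$

For the first, $r>0$ implies $q>\frac12$, whereas $q\le\frac14$ on $\mathcal O$. So $D\ge\frac14$, and $r\le|w|\le4V$.

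For the second, $s>0$ implies $4<c_1<6$, so the point $(c_1,1,z_0(p),0)$ lies in $\mathcal O$. Hence $D\le|c_2-1|+\|z-z_0(p)\|_1+\|v\|_1$. Since $s,D\le1$, we get $sD\le\min(s,D)\le\Pi$.

Now take any admissible pair. Almost everywhere along it,

$$\dot D\le LD+|\delta|. \tag{31}$$

Indeed, $\dot D=0$ almost everywhere on $\{D=1\}$. At a point of differentiability with $D<1$, let $\zeta\in\mathcal O$ be nearest to $\xi(\tau)$. The solution of (28) from $\zeta$ stays in $\mathcal O$, so $\dot D\le|\dot\xi-\Phi(\zeta)|\le|\delta|+LD$.

Using (30), (31), $|w|\le32$ and $\kappa=L+1$, we obtain

$$\dot V\le(-\kappa|w|+s+|\delta'|)D+|w|(LD+|\delta|)\le-V+\Pi+|\delta'|+32|\delta| .$$

By the Cauchy–Schwarz inequality, $(\Pi+|\delta'|+32|\delta|)^2\le1026\,\mathcal E$. Therefore $\frac d{d\tau}V^2\le-V^2+1026\,\mathcal E$. Combining this with (29) and (30) gives

$$g\ge32\,(1026\,\mathcal E-V^2)\ge32\,\frac d{d\tau}V^2 .$$

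Since $0\le V\le32$, it follows that $G(S)\ge-32^3/S$. Thus $G^*\ge0=G_{ss}$, and (3) proves (ii). □

## REFERENCES

[1] E. ASARIN AND O. MALER, *Achilles and the tortoise climbing up the arithmetical hierarchy*, J. Comput. System Sci., 57 (1998), pp. 389–398.

[2] S. BASU, R. POLLACK, AND M.-F. ROY, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, Berlin, 2006.

[3] C. H. BENNETT, *Logical reversibility of computation*, IBM J. Res. Develop., 17 (1973), pp. 525–532.

[4] S. BITTANTI, G. FRONZA, AND G. GUARDABASSI, *Periodic control: A frequency domain approach*, IEEE Trans. Automat. Control, 18 (1973), pp. 33–38.

[5] V. D. BLONDEL, O. BOURNEZ, P. KOIRAN, AND J. N. TSITSIKLIS, *The stability of saturated linear dynamical systems is undecidable*, J. Comput. System Sci., 62 (2001), pp. 442–462.

[6] V. D. BLONDEL AND J. N. TSITSIKLIS, *The boundedness of all products of a pair of matrices is undecidable*, Systems Control Lett., 41 (2000), pp. 135–140.

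[7] M. S. BRANICKY, *Universal computation and other capabilities of hybrid and continuous dynamical systems*, Theoret. Comput. Sci., 138 (1995), pp. 67–100.

[8] V. GAITSGORY AND S. ROSSOMAKHINE, *Linear programming approach to deterministic long run average problems of optimal control*, SIAM J. Control Optim., 44 (2006), pp. 2006–2037.

[9] L. GAYRAL AND M. HOYRUP, *Computable ergodic optimisation*, preprint, arXiv:2607.11404, 2026.

[10] L. GAYRAL, M. SABLIK, AND S. TAATI, *Characterisation of the set of ground states of uniformly chaotic finite-range lattice models*, preprint, arXiv:2302.07326, 2023.

[11] W. P. M. H. HEEMELS, B. DE SCHUTTER, AND A. BEMPORAD, *Equivalence of hybrid dynamical models*, Automatica, 37 (2001), pp. 1085–1091.

[12] J. KARI AND N. OLLINGER, *Periodicity and immortality in reversible computing*, in Mathematical Foundations of Computer Science 2008, Lecture Notes in Comput. Sci. 5162, Springer, Berlin, 2008, pp. 419–430.

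[13] P. KOIRAN, M. COSNARD, AND M. GARZON, *Computability with low-dimensional dynamical systems*, Theoret. Comput. Sci., 132 (1994), pp. 113–128.

[14] M. KORDA, D. HENRION, AND C. N. JONES, *Convergence rates of moment-sum-of-squares hierarchies for optimal control problems*, Systems Control Lett., 100 (2017), pp. 1–5.

[15] Y. LEE, H. BOCHE, AND G. KUTYNIOK, *Computability of optimizers*, preprint, arXiv:2301.06148, 2023.

[16] J. LÖFBERG, *The global asymptotic stability problem for linear MPC is undecidable*, preprint, arXiv:2609.09930, 2026.

[17] R. MAÑÉ, *On the minimizing measures of Lagrangian dynamical systems*, Nonlinearity, 5 (1992), pp. 623–638.

[18] C. MOORE, *Unpredictability and undecidability in dynamical systems*, Phys. Rev. Lett., 64 (1990), pp. 2354–2357.

[19] H. ROGERS, JR., *Theory of Recursive Functions and Effective Computability*, McGraw-Hill, New York, 1967.

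[20] C. SCHLOSSER, M. TACCHI, AND A. LAZAREV, *Convergence rates for the moment-SoS hierarchy*, preprint, arXiv:2402.00436, 2024.

[21] E. SPECKER, *Der Satz vom Maximum in der rekursiven Analysis*, in Constructivity in Mathematics, A. Heyting, ed., North-Holland, Amsterdam, 1959, pp. 254–265.

[22] R. H. STOCKBRIDGE, *Time-average control of martingale problems: Existence of a stationary solution*, Ann. Probab., 18 (1990), pp. 190–205.

[23] J. C. WILLEMS, *Least squares stationary optimal control and the algebraic Riccati equation*, IEEE Trans. Automat. Control, 16 (1971), pp. 621–634.
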